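# The price of hiding an asymmetric gene network in a potential landscape

Claude

*Autonomous unpublished manuscript*

## Abstract

Potential landscapes are widely used to describe cell dynamics, although a landscape with isotropic noise requires every regulatory interaction to be symmetric. We ask whether this requirement survives when some genes are not measured. We consider a network with drift $J$ and constant isotropic noise over a finite time interval, assuming that $J$ has three bounded derivatives and that the initial state has finite moments. We try to imitate its trajectories by the measured genes of a larger symmetric network. The regulatory input to those genes has strength at most $\lambda$, while the number, initial state and speed of the hidden genes are unrestricted. We prove that the smallest relative entropy between the two trajectory laws is

$$\frac{1+o(1)}{3\pi\lambda^2}\;\mathbb E\int_0^T \operatorname{tr}|A(X_t)|^3\,dt\qquad(\lambda\to\infty),$$

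where $A$ is the antisymmetric part of the Jacobian of $J$, assumed not identically zero. One hidden gene attains this error, and further hidden genes do not improve the constant. Every such asymmetric network can therefore be imitated to any accuracy, but none can be imitated exactly at finite strength.

## Introduction

Population Balance Analysis (PBA), introduced by Weinreb et al. (1), infers cell dynamics from a snapshot under two assumptions: the measured state has no memory, and the drift is the gradient of a potential. Those authors observed that a gradient drift has a symmetric Jacobian, which excludes negative feedback loops and oscillators. They left as a paradox that useful descriptions rest on such an unrealistic mechanism. Separately, they listed stable hidden cell states among the things a snapshot cannot reveal.

Together these observations suggest a question. Symmetry is a property of the whole network, but an experiment sees only some of its genes. Can an asymmetric network be the visible part of a symmetric one, and how closely?

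Several related results are known. A time-dependent potential can reproduce any sufficiently regular sequence of snapshots (2), and periodic driving can reproduce the average densities and currents of a nonequilibrium steady state (3, 4). These results do not match the law of whole trajectories. Symmetry can also be evaded by changing the model, through a state-dependent metric (5) or, in some linear systems, unequal noise levels (6). Deterministic dynamics have been embedded in symmetric Hopfield networks with a clock (7) and in Newtonian potential wells (8). A recent construction represents nonreciprocal interactions by a constrained Hamiltonian with one auxiliary variable for each original variable (9). Finally, gradient drifts have been characterized among fully observed diffusions (10, 11). To our knowledge, the best possible imitation of trajectories by a partly observed gradient diffusion has not been determined, even for a linear target.

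Here we determine its leading-order error for nonlinear targets in any dimension. The hidden genes obey the same model as the measured ones, with a time-independent potential and isotropic noise. We give a lower bound that holds for any number of hidden genes, and a matching construction with one. Complete proofs are in the Theory supplement.

## Results

### A symmetric network may contain unmeasured genes

Fix $D>0$ and a duration $T<\infty$. The *target* is a network of $d$ genes,

$$dX_t=J(X_t)\,dt+\sqrt D\,dW_t,\qquad X_0\sim\mu. \tag{1}$$

Throughout, $J$ is $C^3$ with bounded first, second and third derivatives, and $\mu$ has finite moments of all orders. Let $Q$ be the law of the trajectory on $[0,T]$. The asymmetry of the network at state $x$ is

$$A(x)=\tfrac12\big(\nabla J(x)-\nabla J(x)^{\mathsf T}\big),\qquad (\nabla J)_{ij}=\partial_jJ_i.$$

We write $\operatorname{tr}|A|^3$ for the sum of the cubes of its singular values.

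A *symmetric network with $m$ hidden genes* consists of a smooth potential $F$ on $\mathbb R^{d+m}$ and an initial law for $(X_0,Y_0)$ with $X_0\sim\mu$. It evolves by

$$d(X_t,Y_t)=-\nabla F(X_t,Y_t)\,dt+\sqrt D\,dW_t, \tag{2}$$

without explosion on $[0,T]$. Only $X$ is measured, and we call its law $P$. The network has *strength at most $\lambda$* if, at every state,

$$|\nabla^2F\,(v,0)|\le\lambda|v|\qquad\text{for all }v\in\mathbb R^d. \tag{3}$$

By symmetry, this bounds the block of the Jacobian that contains all inputs to the measured genes, including their self-regulation. It does not restrict interactions among hidden genes or the slope of $F$.

Let $\mathcal E_m(\lambda)$ be the infimum of the relative entropy $\mathrm{KL}(P\|Q)$ over these networks, and let $\mathcal E_*(\lambda)=\inf_m\mathcal E_m(\lambda)$.

### The best imitation error obeys a cube law

**Theorem 1.** *Under the assumptions above,*

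$$\lim_{\lambda\to\infty}\lambda^2\mathcal E_1(\lambda)=\lim_{\lambda\to\infty}\lambda^2\mathcal E_*(\lambda)=\mathcal C,\qquad \mathcal C:=\frac1{3\pi}\,\mathbb E_Q\int_0^T\operatorname{tr}|A(X_t)|^3\,dt. \tag{4}$$

The noise level and the symmetric part of the Jacobian enter only through the states that the target visits.

Two motifs illustrate the formula. Suppose that one gene activates a second with linear coefficient $g_1>0$, and is repressed by it with coefficient $g_2>0$. Then $\mathcal C=(g_1+g_2)^3T/(12\pi)$. For a linear ring of three repressors, each with coefficient $g$, we get $\mathcal C=\sqrt3\,g^3T/(4\pi)$. Neither value depends on the degradation rates or on $D$.

### Imitation can be arbitrarily accurate but never exact

**Corollary 2.** *Let the target satisfy the assumptions above.*

*(a) If $J$ is not a gradient, then $\mathcal E_*(\lambda)>0$ for every finite $\lambda$.*

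*(b) There are symmetric networks with one hidden gene and strength at most $\lambda$ whose measured trajectories on $[0,T]$ are within $O(1/\lambda)$ of $Q$ in total variation.*

*Proof.* In (a), $A$ is continuous and not identically zero. Since $X_t$ has full support for $t>0$, we have $\mathcal C>0$. The claim follows because $\mathcal E_*$ is nonincreasing. Part (b) follows from Pinsker's inequality. ∎

Part (a) links the two assumptions of PBA. If a network is symmetric and of finite strength, and its measured genes follow a memoryless equation of the form (1), then their drift is a gradient.

Part (b) covers populations with turnover, provided that division and exit rates are bounded functions of the measured state. Expected snapshots, and probabilities of adopting a fate by time $T$, are then expectations of bounded functions of a trajectory. All are reproduced with error $O(1/\lambda)$.

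### Symmetry puts a floor under fluctuations at every frequency

The obstruction is easiest to state for stationary measurements.

**Proposition 3.** *Suppose that a symmetric network of strength at most $\lambda$ exists for all time, and that its measured genes are stationary with integrable covariance function. Then their spectral density $S(\omega)=\int\operatorname{Cov}(X_t,X_0)e^{-i\omega t}dt$ satisfies*

$$S(\omega)\succeq\frac{D}{\omega^2+\lambda^2}\,I\qquad\text{for every }\omega. \tag{5}$$

The following heuristic shows where Eq. (4) comes from. A rotation at angular speed $\alpha$ suppresses fluctuations that turn the opposite way, giving them spectral density about $D/(\omega^2+2\alpha\omega)$. This falls below the floor (5) when $\omega>\lambda^2/(2\alpha)$. Raising these modes to the floor costs, per unit time,

$$\frac1{4\pi}\int_{\lambda^2/2\alpha}^\infty\Big(\frac{2\alpha\omega-\lambda^2}{\omega^2}\Big)^2d\omega=\frac{2\alpha^3}{3\pi\lambda^2}.$$

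Each plane of rotation contributes two singular values equal to $\alpha$, which gives the constant in (4).

### A single hidden gene attains the bound

The construction has three steps.

1. On short intervals, linearize the target around a noisy reading of its current state, and raise the offending modes to the floor.
2. Show that the resulting process has the law of $dX=(h_t-a(t)X)\,dt+\sqrt D\,dW$. Here $0\le a(t)\le(1+o(1))\lambda$, and the signal $h$ can be drawn in advance, independently of the noise.
3. Write a finite library of such signals along one hidden coordinate, and tilt the potential so that this coordinate advances at nearly constant speed. Its starting point selects the signal.

The use of a clock follows the idea of refs. 3 and 7. The main work is in the first two steps, which must accommodate a nonlinear target without losing the constant.

## Discussion

**What this says about the symmetry paradox.** Over a finite interval, a landscape on a larger state space can describe a target of the form (1) as accurately as desired. Agreement with such a landscape, at finite precision and with no bound on $\lambda$, is therefore not evidence of symmetric regulation. The theorem does not say that the potential fitted by PBA, which has no hidden coordinate, predicts fates correctly.

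**Experiments that could exclude a symmetric network.** Live imaging gives access to Eq. (5). With $D$ known, each frequency supplies a lower bound on $\lambda$, whatever the number of hidden genes. An independent upper bound on regulatory strength would turn this into a test of symmetry.

**Limits of the construction.** The hidden gene is a mathematical device. It moves rapidly down an unbounded slope, and its initial state may be correlated with the measured one. We have not constructed a steady state of the full network or limited its dissipation. The lower bound also applies to networks with such restrictions, but whether they can attain it remains open.

## THEORY SUPPLEMENT

### 1. Conventions and standard facts

Dividing all coordinates by $\sqrt D$ preserves Jacobians and relative entropies, so we set $D=1$. For functions of time, $\|\cdot\|$ is the $L^2$ norm. For random variables, $\|\cdot\|_p$ is the $L^p$ norm. Constants $C$ do not depend on $\lambda$, and $\mathcal F_t$ is the filtration of $X$.

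We use the chain rule for relative entropy, its joint weak lower semicontinuity, Pinsker's inequality, and three further facts.

**(F1)** If $\mathbb E_Qe^\Phi\le1$ and $\Phi$ is $P$-integrable, then $\mathrm{KL}(P\|Q)\ge\mathbb E_P\Phi$.

**(F2)** Let $dX=u_t\,dt+dW$ in some filtration, with $X_0\sim\mu$ and $\mathbb E\int|u_t-J(X_t)|^2dt<\infty$. Then

$$\mathrm{KL}(\operatorname{law}X\,\|\,Q)=\tfrac12\,\mathbb E\int_0^T\big|\mathbb E[u_t\mid\mathcal F_t]-J(X_t)\big|^2dt .$$

Conversely, a process with finite entropy relative to Wiener measure has such a representation in its own filtration, with $J=0$ (12, 13). We also apply these statements conditionally on initial information.

**(F3)** A Gaussian law is determined by its mean and Cameron–Martin norm. Reweighting it by $\exp(-\kappa|X_t-z|^2/2)$ gives a Gaussian law and adds $\kappa|\eta(t)|^2$ to the squared norm of a path $\eta$ (14).

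Both bounds use the following sum. Put $\omega_n=2\pi n/\delta$ and

$$\theta(\alpha,\omega)=(2\alpha\omega-\lambda^2)_+/\omega^2\qquad(\omega>0).$$

As a function of $\omega$, this is unimodal and at most $\alpha^2/\lambda^2$. It vanishes unless $2\alpha\omega>\lambda^2$. Comparison with an integral gives, uniformly for bounded $\alpha$ and $0<L\le\infty$,

$$\sum_{0<\omega_n\le L\lambda^2}\theta(\alpha,\omega_n)^2=\frac{\delta\,g_L(\alpha)}{2\pi\lambda^2}+O(\lambda^{-4}),\qquad g_L(\alpha)=\int_0^L\frac{(2\alpha u-1)_+^2}{u^4}\,du. \tag{S1}$$

Here $g_L(\alpha)\uparrow\frac83\alpha_+^3$ as $L\to\infty$. The eigenvalues $\alpha_j$ of the Hermitian matrix $iA$ are symmetric about zero, so $\sum_j(\alpha_j)_+^3=\frac12\operatorname{tr}|A|^3$.

### 2. The lower bound for any number of hidden genes

Let $B_t=X_t-X_0-\int_0^tJ(X_s)\,ds$. Under $Q$ this is a Brownian motion. If $\mathrm{KL}(P\|Q)<\infty$, then $\mathbb E_P\sup_t|B_t|^2<\infty$, by (F1) and the Gaussian tail of $\sup_t|B_t|$.

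The next lemma combines Bismut's integration by parts (15) with a Cramér–Rao argument, as in ref. 16.

**Lemma 1.** *Consider a symmetric network of strength at most $\lambda$ with $\mathrm{KL}(P\|Q)<\infty$. Let $\xi$ be a smooth $\mathbb C^d$-valued path supported in $(t_0,t_1)\subset[0,T]$. It may depend measurably on $X_{t_0}$, with $\xi,\xi',\xi''$ uniformly bounded. Then $Z=\int\xi'^*dB$ satisfies*

$$\mathbb E\big(|Z|^2-\|\xi'\|^2\big)\ge-2\operatorname{Re}\mathbb E\int\xi'^*\big(\nabla J(X_t)+\nabla_x^2F(X_t,Y_t)\big)\xi\,dt-\lambda^2\,\mathbb E\|\xi\|^2. \tag{S2}$$

*Proof.* By adding real and imaginary parts, it suffices to treat real $\xi$. The pair $(X+\varepsilon\xi,Y)$ solves Eq. (2) with noise $W+\int\gamma^\varepsilon dt$, where

$$\gamma^\varepsilon=\varepsilon(\xi',0)+\nabla F(X+\varepsilon\xi,Y)-\nabla F(X,Y).$$

By (3), $\gamma^\varepsilon/\varepsilon$ is uniformly bounded. Set $\mathcal M^\varepsilon=\exp(-\int\gamma^\varepsilon\cdot dW-\frac12\|\gamma^\varepsilon\|^2)$. Girsanov's theorem and uniqueness in law give

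$$\mathbb E[\mathcal M^\varepsilon Z(X+\varepsilon\xi)]=\mathbb EZ(X).$$

The shift leaves $X_{t_0}$, and hence $\xi$, unchanged. As $\varepsilon\to0$, dominated convergence gives $(1-\mathcal M^\varepsilon)/\varepsilon\to\mathcal S$ in $L^2$, where

$$\mathcal S=\int\big((\xi',0)+\nabla^2F\,(\xi,0)\big)\cdot dW .$$

The difference quotients of $Z$ are bounded and converge to $\int\xi'\cdot(\xi'-\nabla J\,\xi)\,dt$. Differentiating at $\varepsilon=0$ therefore gives

$$\mathbb E[Z\mathcal S]=\mathbb E\int\xi'\cdot(\xi'-\nabla J\,\xi)\,dt.$$

By the Itô isometry and (3),

$$\mathbb E\mathcal S^2\le\mathbb E\Big[\|\xi'\|^2+2\int\xi'\cdot\nabla_x^2F\,\xi\,dt+\lambda^2\|\xi\|^2\Big]. \tag{S3}$$

Now use $\mathbb EZ^2\ge2\mathbb E[Z\mathcal S]-\mathbb E\mathcal S^2$. ∎

Symmetry enters through the following identity. Let $\xi=\chi(t)e^{i\omega t}v$, with $\chi$ real. For a real matrix $M$ with symmetric part $M_s$ and antisymmetric part $M_a$,

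$$-2\operatorname{Re}\xi'^*M\xi=2\omega\chi^2\,v^*(iM_a)v-2\chi\chi'\,v^*M_sv. \tag{S4}$$

The Hessian $\nabla_x^2F$ contributes nothing to the term proportional to $\omega$.

**Proof of Proposition 3.** Take $\xi=\chi(t/\tau)e^{i\omega t}v$, with $|v|=1$ and nonzero $\chi\in C_c^\infty(0,1)$. Repeat the preceding differentiation for $Z=\int\xi^*(X_t-\mathbb EX_t)\,dt$, treating real and imaginary parts separately. Cauchy–Schwarz, (S3) and (S4) give

$$\mathbb E|Z|^2\ge\frac{\|\xi\|^4}{(\omega^2+\lambda^2)\|\xi\|^2+O(1)}\qquad(\tau\to\infty).$$

Since $\|\xi\|^2\to\infty$ and $\mathbb E|Z|^2/\|\xi\|^2\to v^*S(\omega)v$, Eq. (5) follows. ∎

**Proof that $\liminf\lambda^2\mathcal E_*(\lambda)\ge\mathcal C$.** It suffices to consider sequences of networks with $\lambda\to\infty$ and $\mathrm{KL}(P\|Q)=O(\lambda^{-2})$. Then $P\to Q$ in total variation.

Fix $L<\infty$ and divide $[0,T]$ into intervals $I_k=[t_k,t_{k+1}]$ of length $\delta$, independent of $\lambda$. On each interval use a rescaled copy $\chi$ of one smooth bump. The bump is compactly supported in the interior and rises monotonically to $1$ before falling monotonically. Thus $\int_{I_k}|\chi\chi'|=1$. Put $\rho=\delta^{-1}\int_{I_k}\chi^2$.

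Fix $k$. Choose measurably the eigenvalues $\alpha_j$ and orthonormal eigenvectors $v_j$ of $iA(X_{t_k})$. For $0<\omega_n\le L\lambda^2$, set

$$\theta_{jn}=\theta(\alpha_j,\omega_n),\qquad \xi_{jn}=\frac{\chi(t)e^{i\omega_nt}v_j}{i\omega_n\sqrt\delta},\qquad Z_{jn}=\int\xi_{jn}'^*\,dB,$$

$$\varphi_k=\sum_{j,n}\theta_{jn}\big(|Z_{jn}|^2-\|\xi_{jn}'\|^2\big),\qquad \Sigma_k=\sum_{j,n}\theta_{jn}^2.$$

There are $O(L\delta\lambda^2)$ terms. Each has $\theta_{jn}=O(\lambda^{-2})$, and each nonzero term has $\omega_n\ge\lambda^2/C$.

*Under $Q$.* Given $\mathcal F_{t_k}$, the variable $\varphi_k$ is a centered Gaussian quadratic form with nonnegative operator

$$\mathsf K=\sum_{j,n}\tfrac12\theta_{jn}\big(\xi'_{jn}\xi_{jn}'^*+\overline{\xi'_{jn}}\,\overline{\xi'_{jn}}^{\,*}\big).$$

The functions $\delta^{-1/2}e^{i\omega_nt}v_j$ and their conjugates are orthonormal. Multiplying them by $\chi+\chi'/(i\omega_n)$, or its conjugate, produces the $\xi'_{jn}$ and their conjugates. On the span of the terms with $\theta_{jn}\ne0$, this defines a map of norm at most $1+O(\lambda^{-2})$. Hence

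$$\|\mathsf K\|_{\rm op}=O(\lambda^{-2}),\qquad \|\mathsf K\|_{\rm HS}^2\le\tfrac12(1+O(\lambda^{-2}))\Sigma_k.$$

Apply $-\frac12\log(1-2x)-x\le x^2/(1-2x)$ to the eigenvalues of $\mathsf K$. This gives

$$\log\mathbb E_Q[e^{\varphi_k}\mid\mathcal F_{t_k}]\le\tfrac12(1+\epsilon_\lambda)\Sigma_k$$

with a deterministic $\epsilon_\lambda\to0$. By successive conditioning, $\Phi=\sum_k\big(\varphi_k-\frac12(1+\epsilon_\lambda)\Sigma_k\big)$ satisfies $\mathbb E_Qe^\Phi\le1$.

*Under $P$.* Let $o_k=\min\{1,\sup_{t\in I_k}|X_t-X_{t_k}|\}$. Since $A$ is bounded and Lipschitz, $v_j^*iA(X_t)v_j\ge\alpha_j-Co_k$ on $I_k$. Apply Lemma 1 to $\sqrt{\theta_{jn}}\,\xi_{jn}$ and use (S4):

$$\mathbb E_P\varphi_k\ge\mathbb E_P\sum_{j,n}\Big[\rho\,\theta_{jn}^2-C\theta_{jn}\Big(\frac{o_k}{\omega_n}+\frac{\lambda}{\delta\omega_n^2}\Big)\Big]\ge\mathbb E_P\Big[\rho\Sigma_k-\frac{CL\delta\,o_k}{\lambda^2}\Big]-\frac{CL}{\lambda^3}.$$

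The constant $C$ in this display does not depend on $\delta$, $L$ or the bump. Combining (F1), (S1) and $P\to Q$ gives

$$\liminf\lambda^2\,\mathrm{KL}(P\|Q)\ge\sum_k\delta\,\mathbb E_Q\Big[\frac{\rho-\frac12}{2\pi}\sum_jg_L\big(\alpha_j(X_{t_k})\big)-CL\,o_k\Big].$$

Let $\delta\to0$, then $\rho\to1$, and then $L\to\infty$. The right side tends to

$$\frac1{4\pi}\cdot\frac83\cdot\frac12\,\mathbb E_Q\int_0^T\operatorname{tr}|A(X_t)|^3dt=\mathcal C.\qquad∎$$

### 3. Modifying a linear network on a short interval

For the upper bound, fix $L\ge1$, allow constants to depend on it, and take $\lambda$ large. Set

$$N=\lceil T\lambda^{9/8}\rceil,\qquad\delta=T/N,\qquad t_k=k\delta,\qquad s=\lambda^{-3/8},\qquad\kappa=s^{-2}=\lambda^{3/4}.$$

Thus $s^3\asymp\delta=o(1/\lambda)$ and $\kappa/\delta=o(\lambda^2)$.

Let $M$ be a real matrix with $\|M\|_{\rm op}\le\sup\|\nabla J\|_{\rm op}$. In this section $A$ denotes its antisymmetric part. Hats denote coefficients in the basis $\delta^{-1/2}e^{i\omega_nt}$, $n\in\mathbb Z$, on $[0,\delta]$.

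For $n\ne0$, obtain $V_n$ from the Hermitian matrix $2\omega_niA$ by clipping its eigenvalues to $[-L\lambda^2,\lambda^2]$. Put

$$\Theta_n=(V_n-2\omega_niA)/\omega_n^2,\qquad\Theta_0=0.$$

Then $\Theta_{-n}=\overline{\Theta_n}$, $\|\Theta_n\|_{\rm op}\le C\lambda^{-2}$ and $\|\omega_n\Theta_n\|_{\rm op}\le C$.

Define a real Gaussian process $U$, with $U(0)=0$, by specifying the coefficients of $dU$. They are independent for $n\ge0$. The zeroth is standard normal, and for $n\ge1$ the $n$th is circular complex Gaussian with covariance $(I+\Theta_n)^{-1}$.

**Lemma 2.** *The following statements hold uniformly in $M$.*

*(a) The entropy of $U$ relative to Wiener measure is*

$$\frac{\delta}{3\pi\lambda^2}\Big[(1+L^{-1})\operatorname{tr}|A|^3+o(1)\Big].$$

*(b) For real $\eta\in H^1(0,\delta)$, put $\psi=\eta'-M\eta$ and $\mathcal P(\eta)=\sum_n\hat\psi_n^*(I+\Theta_n)\hat\psi_n$. With $\Lambda^2=\lambda^2+2\lambda^{3/2}$,*

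$$\mathcal P(\eta)\le\|\eta'\|^2+\Lambda^2\|\eta\|^2+\kappa\big(|\eta(0)|^2+|\eta(\delta)|^2\big).$$

*Also $|\mathcal P(\eta)-\|\eta'\|^2|\le K\big(\|\eta\|^2+|\eta(0)|^2+|\eta(\delta)|^2\big)$, where $K$ may depend on $\lambda$.*

*Proof.* (a) The entropy is

$$\sum_{n\ge1}\operatorname{tr}\big[(I+\Theta_n)^{-1}-I+\log(I+\Theta_n)\big]=\tfrac12(1+o(1))\sum_{n\ge1}\operatorname{tr}\Theta_n^2.$$

A positive eigenvalue $\alpha$ of $iA$ gives the eigenvalue $-\theta(\alpha,\omega_n)$ of $\Theta_n$. A negative one gives $\theta(|\alpha|,\omega_n)$, with $\lambda^2$ replaced by $L\lambda^2$. Apply (S1) without a frequency cutoff, noting that $\lambda^{-4}=o(\delta\lambda^{-2})$.

(b) Write

$$w=\eta(\delta)-\eta(0),\qquad b(t)=\eta(t)-\eta(0)-tw/\delta,\qquad r(\eta)=\delta^{-1}\|\eta\|^2+|\eta(0)|^2+|\eta(\delta)|^2.$$

For $n\ne0$,

$$\widehat{\eta'}_n=i\omega_n\hat b_n,\qquad \hat b_n=\hat\eta_n+c_n,\qquad c_n=\frac{w}{i\omega_n\sqrt\delta}.$$

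Since $b$ is periodic, lies in $H^1$ and vanishes at $0$,

$$\sum_{n\ne0}\hat b_n=-\hat b_0=-\hat\eta_0+\tfrac12\sqrt\delta\,\big(\eta(0)+\eta(\delta)\big).$$

Parseval's identity now gives

$$-2\int\eta'\cdot A\eta=\sum_{n\ne0}\hat b_n^*(2\omega_niA)\hat b_n-\frac2{\sqrt\delta}\big(w\cdot A\hat\eta_0-\hat b_0\cdot Aw\big).$$

The last term is $O(r(\eta))$. The symmetric part of $M$ contributes only endpoint terms to $\int\eta'\cdot M\eta$. Hence

$$\|\psi\|^2=\|\eta'\|^2+\sum_{n\ne0}\hat b_n^*(2\omega_niA)\hat b_n+O(r(\eta)).$$

Next, $\hat\psi_n=i\omega_n\hat b_n-M\hat\eta_n$ for $n\ne0$. The bounds on $\Theta_n$, together with $\|b\|^2\le Cr(\eta)$, give

$$\sum_n\hat\psi_n^*\Theta_n\hat\psi_n=\sum_{n\ne0}\hat b_n^*(V_n-2\omega_niA)\hat b_n+O(r(\eta)).$$

Adding these two equations yields

$$\mathcal P(\eta)=\|\eta'\|^2+\sum_{n\ne0}\hat b_n^*V_n\hat b_n+O(r(\eta)). \tag{S5}$$

The two-sided estimate follows because $\|V_n\|_{\rm op}\le L\lambda^2$.

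For the upper estimate, note that $V_n\preceq q_nI$ with $q_n=\min\{\lambda^2,C|\omega_n|\}$. Splitting the sum at $|\omega_n|=\lambda^2$ shows that $\sum_{n\ne0} q_n|c_n|^2\le C|w|^2\log\lambda$. Also

$$|\hat b_n|^2\le(1+\lambda^{-1/2})|\hat\eta_n|^2+(1+\lambda^{1/2})|c_n|^2.$$

The sum in (S5) is therefore at most $(\lambda^2+\lambda^{3/2})\|\eta\|^2+C\lambda^{1/2}(\log\lambda)|w|^2$. Finally, $\delta^{-1}=o(\lambda^{3/2})$ and $\lambda^{1/2}\log\lambda=o(\kappa)$. ∎

### 4. Joining the intervals for a nonlinear target

Start with $X_0\sim\mu$. At time $t_k$, draw $\zeta_k\sim\mathcal N(0,s^2I)$ independently of the past. Form the reading $z_k=X_{t_k}+\zeta_k$ and the affine drift

$$\ell_k(x)=J(z_k)+\nabla J(z_k)(x-z_k)+\tfrac12s^2\Delta J(z_k).$$

The last term cancels the bias caused by the noise in the reading. On $I_k=[t_k,t_{k+1}]$, solve

$$dX=\ell_k(X)\,dt+dU^k.$$

Given the past and $z_k$, the noise $U^k$ has the law of Section 3 with $M=\nabla J(z_k)$. Call the resulting trajectory law $\widetilde P$.

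**Lemma 3.** $\ \limsup_{\lambda\to\infty}\lambda^2\,\mathrm{KL}(\widetilde P\|Q)\le(1+L^{-1})\,\mathcal C$.

*Proof.* *Moments.* Put $e_t=X_t-X_{t_k}$ on $I_k$. The conditional covariance of $U^k$ is at most twice that of Brownian motion, and the total increments of the $U^k$ are independent $\mathcal N(0,\delta I)$ variables. By Gronwall's inequality, $X_{t_{k+1}}-X_{t_k}$ differs from the corresponding increment by at most $C_p\delta(1+\|X_{t_k}\|_p)$ in $L^p$. The discrete Gronwall inequality then gives

$$\|X_{t_k}\|_p\le C_p,\qquad\|e_t\|_p\le C_p\sqrt\delta.$$

*Two sources of error.* Work in the filtration containing both $X$ and the readings already taken. By (F2) and Lemma 2(a), $dU^k=u_t\,dt+d\widetilde W_t$, where $\widetilde W$ is Brownian and

$$\tfrac12\mathbb E\int_{I_k}|u_t|^2dt=\frac{\delta}{3\pi\lambda^2}\Big[(1+L^{-1})\,\mathbb E\operatorname{tr}|A(z_k)|^3+o(1)\Big]. \tag{S6}$$

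With $f_t=\ell_k(X_t)-J(X_t)$, another application of (F2) gives

$$\mathrm{KL}(\widetilde P\|Q)=\tfrac12\int_0^T\big\|\mathbb E[u_t+f_t\mid\mathcal F_t]\big\|_2^2\,dt. \tag{S7}$$

We claim that, uniformly in $t$,

$$\|\mathbb E[f_t\mid\mathcal F_t]\|_2=o(1/\lambda). \tag{S8}$$

Expand $J(X_t)$ to second order about $z_k$, and then replace $\nabla^2J(z_k)$ by $\nabla^2J(X_{t_k})$. This gives

$$f_t=p_t(\zeta_k)+O\big(|e_t|^2+|e_t|^3+|\zeta_k|^3+s^3\big),$$

$$p_t(\zeta)=\tfrac12\big(s^2\Delta J(X_{t_k})-\nabla^2J(X_{t_k})[\zeta,\zeta]\big)+\nabla^2J(X_{t_k})[e_t,\zeta].$$

The remainder is $O(\delta)=o(1/\lambda)$ in $L^2$.

Let $\pi_0=\mathcal N(0,s^2I)$, and let $\pi_t$ be the conditional law of $\zeta_k$ given $\mathcal F_t$. The coefficients of $p_t$ are $\mathcal F_t$-measurable, and $\int p_t\,d\pi_0=0$. Since $\sqrt\delta\le s$,

$$\mathbb E\int|p_t|^4\,d(\pi_t+\pi_0)\le Cs^8,\qquad\|f_t\|_2\le Cs^2.$$

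The mutual information $\mathcal I=\mathbb E\,\mathrm{KL}(\pi_t\|\pi_0)$ is small. Indeed, $\zeta_k$ is independent of $\mathcal F_{t_k}$, and the target started at $X_{t_k}$ is a reference law that does not depend on $\zeta_k$. The chain rule and (F2) therefore give

$$\mathcal I\le\tfrac12\mathbb E\int_{I_k}|u_t+f_t|^2dt\le C\delta(\lambda^{-2}+s^4)\le C\delta s^4.$$

By Cauchy–Schwarz,

$$\Big|\int p_t\,d\pi_t\Big|^2=\Big|\int p_t\,d(\pi_t-\pi_0)\Big|^2\le|\pi_t-\pi_0|(\mathbb R^d)\int|p_t|^2\,d(\pi_t+\pi_0).$$

Taking expectations, and using Cauchy–Schwarz and Pinsker's inequality, gives

$$\|\mathbb E[p_t(\zeta_k)\mid\mathcal F_t]\|_2\le Cs^2\mathcal I^{1/4}\le Cs^3\delta^{1/4}=o(1/\lambda).$$

This proves (S8).

*Conclusion.* By (S6)–(S8) and the Minkowski and Jensen inequalities,

$$\lambda^2\,\mathrm{KL}(\widetilde P\|Q)\le\frac{1+L^{-1}}{3\pi}\sum_k\delta\,\mathbb E\operatorname{tr}|A(z_k)|^3+o(1).$$

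In particular, $\widetilde P\to Q$ in total variation. The function $\operatorname{tr}|A|^3$ is bounded and Lipschitz, and $\|z_k-X_t\|_2\to0$ uniformly for $t\in I_k$. The sum therefore converges to $\mathbb E_Q\int_0^T\operatorname{tr}|A(X_t)|^3dt$. ∎

The next lemma replaces the feedback in this construction by a signal chosen in advance.

**Lemma 4.** *The law $\widetilde P$ is that of a solution of*

$$dX_t=(h_t-a(t)X_t)\,dt+dW_t, \tag{S9}$$

*where $a$ is deterministic, $0\le a\le(1+o(1))\lambda$, the pair $(X_0,h)$ is independent of $W$, and $\mathbb E\|h\|^2<\infty$.*

*Proof.* *Conditioning on the readings.* Let $\sigma=(X_0,z_0,\dots,z_{N-1})$. The joint law of readings and trajectory is a product of the reading densities and the transition kernels of the intervals. By Bayes' formula, the law of $X$ given $\sigma$ is obtained in two steps. First run the process with all $z_k$ frozen, which gives a Gaussian law. Then reweight by $\exp(-\frac\kappa2\sum_k|X_{t_k}-z_k|^2)$.

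By (F3), this conditional law is Gaussian. Its Cameron–Martin space is $\mathcal H=\{\eta\in H^1(0,T):\eta(0)=0\}$, with squared norm

$$\mathcal P_\sigma(\eta)=\sum_{k=0}^{N-1}\big(\mathcal P_k(\eta)+\kappa|\eta(t_k)|^2\big).$$

Here $\mathcal P_k$ is the form of Lemma 2 on $I_k$. That lemma gives

$$\mathcal P_\sigma(\eta)\le\mathcal R(\eta):=\|\eta'\|^2+\Lambda^2\|\eta\|^2+3\kappa\sum_{k=1}^N|\eta(t_k)|^2. \tag{S10}$$

*The reference process.* Define $a$ backwards in time by

$$a(T)=0,\qquad a(t_k-)=a(t_k)+3\kappa,\qquad -a'=\Lambda^2-a^2\ \text{ between grid points}.$$

Integration by parts gives $\mathcal R(\eta)=\|\eta'+a\eta\|^2$. Thus $\mathcal R$ is the squared Cameron–Martin norm of the process

$$dO=-aO\,dt+dW,\qquad O_0=0.$$

The backward equation keeps $a\ge0$. The function $\bar a(t)=a(t)+3\kappa(t_{k+1}-t)/\delta$, defined for $t\in[t_k,t_{k+1})$, is continuous across grid points. It satisfies

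$$\bar a(T-)=3\kappa,\qquad-\bar a'=\Lambda^2+3\kappa/\delta-a^2,\qquad a\ge\bar a-3\kappa.$$

Consequently

$$a\le\bar a\le\sqrt{\Lambda^2+3\kappa/\delta}+3\kappa=(1+o(1))\lambda.$$

*Splitting off the reference process.* Now fix $\lambda$. In the Hilbert space $(\mathcal H,\mathcal R)$, write $\mathcal P_\sigma(\eta)=\langle\eta,(I-\mathsf E_\sigma)\eta\rangle$. The operator $\mathsf E_\sigma$ has three properties, uniformly in $\sigma$.

- It is nonnegative, by (S10).
- Its trace is bounded. This follows from the two-sided estimate in Lemma 2(b), because $\|\eta\|^2$ and $|\eta(t_k)|^2$ are trace-class forms on $\mathcal H$.
- Its norm is bounded away from $1$. This follows from $\mathcal P_\sigma(\eta)\ge\frac12\sum_k\|\eta'-\nabla J(z_k)\eta\|_{L^2(I_k)}^2$ and Gronwall's inequality.

The conditional covariance is $(I-\mathsf E_\sigma)^{-1}=I+\mathsf E_\sigma(I-\mathsf E_\sigma)^{-1}$, and the second summand is nonnegative with bounded trace. Given $\sigma$, the path $X$ therefore has the law of $O+G$. Here $G$ is an independent Gaussian element of $H^1$, with the second summand as covariance and with mean $\mathbb E[X\mid\sigma]$.

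This mean has $H^1$ norm at most $K(1+|\sigma|)$ for some constant $K$. To see this, note that the mean of the frozen process solves a linear differential equation with bounded matrix and forcing $O(1+|\sigma|)$. Reweighting adds finitely many Cameron–Martin representers of point evaluations, with coefficients $O(1+|\sigma|)$.

Averaging over $\sigma$, we obtain $G$ independent of $W$, with $G_0=X_0$ and $\mathbb E\|G\|_{H^1}^2<\infty$. Then $G+O$ solves (S9) with $h=G'+aG$. ∎

### 5. Realization by one hidden gene

**Lemma 5.** *Let $X$ solve (S9) with $X_0\sim\mu$, where $a$ is deterministic with $0\le a\le\lambda_0$, $(X_0,h)$ is independent of $W$, and $\mathbb E\|h\|^2<\infty$. Then $\mathcal E_1(\lambda_1)\le\mathrm{KL}(\operatorname{law}X\,\|\,Q)$ for every $\lambda_1>\lambda_0$.*

*Proof.* *The landscape.* Approximate $a$ in $L^2$ by a smooth $\tilde a$ with values in $[0,\lambda_0]$. Approximate $h$ in mean square by a function $\tilde h$ of $h$ that takes finitely many values $h^1,\dots,h^q$, each a smooth path.

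Choose smooth, compactly supported functions $\mathsf a:\mathbb R\to[0,\lambda_0]$ and $\mathsf h:\mathbb R\to\mathbb R^d$ such that

$$\mathsf a\big(j(T+1)+t\big)=\tilde a(t),\qquad\mathsf h\big(j(T+1)+t\big)=h^j(t)\qquad(0\le t\le T,\ 1\le j\le q).$$

Let $\phi_R$ be a smooth radial function equal to $|x|^2/2$ for $|x|\le R$, with bounded gradient and $0\preceq\nabla^2\phi_R\preceq I$. For large $\nu$, define

$$F(x,y)=-\nu y+\mathsf a(y/\nu)\,\phi_R(x)-\mathsf h(y/\nu)\cdot x.$$

Set $Y_0=\nu j(T+1)$ on the event $\{\tilde h=h^j\}$.

The gradient of $F$ has at most linear growth, so there is no explosion. Its $xx$ Hessian has norm at most $\lambda_0$, and its mixed Hessian is $O(1/\nu)$ uniformly. The strength is therefore at most $\lambda_1$ when $\nu$ is large.

*Convergence of the drift.* Drive the measured genes by the same $W$ as in (S9), and the hidden gene by an independent Brownian motion $W'$. The measured drift is bounded uniformly in $\nu$, and $\tau=Y/\nu$ satisfies

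$$d\tau=dt+O\big((1+|X|)\nu^{-2}\big)\,dt+\nu^{-1}dW'.$$

Thus $\tau_t-\tau_0\to t$ uniformly, in mean square. By Gronwall's inequality, the measured path and its drift converge in mean square to those of

$$dX=\big(\tilde h_t-\tilde a(t)\nabla\phi_R(X)\big)\,dt+dW.$$

Next let $R\to\infty$, and then $(\tilde a,\tilde h)\to(a,h)$, using Gronwall's inequality and dominated convergence each time. A diagonal choice gives networks of strength at most $\lambda_1$, with measured paths $X^i$ and drifts $u^i$, such that

$$\mathbb E\sup_t|X^i_t-X_t|^2\to0,\qquad\mathbb E\|u^i-u\|^2\to0,\qquad u=h-aX.$$

*Convergence of the entropy.* Apply (F2) conditionally on $(X_0,h)$, followed by the chain rule. Writing $\mathrm I$ for conditional mutual information, we obtain

$$\mathrm{KL}(\operatorname{law}X^i\|Q)+\mathrm I(h;X^i\mid X_0)\le\tfrac12\mathbb E\|u^i-J(X^i)\|^2.$$

For $X$ itself equality holds, because $u$ is determined by $h$ and $X$:

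$$\mathrm{KL}(\operatorname{law}X\|Q)+\mathrm I(h;X\mid X_0)=\tfrac12\mathbb E\|u-J(X)\|^2<\infty.$$

The right sides converge. Pass to a subsequence along which $X^i\to X$ almost surely. Conditionally on almost every value of $X_0$, the laws of $(h,X^i)$ then converge weakly. Lower semicontinuity and Fatou's lemma give

$$\liminf_i\mathrm I(h;X^i\mid X_0)\ge\mathrm I(h;X\mid X_0).$$

Subtracting yields $\limsup_i\mathrm{KL}(\operatorname{law}X^i\|Q)\le\mathrm{KL}(\operatorname{law}X\|Q)$. ∎

**Completion of the proof of Theorem 1.** Fix $\varepsilon>0$. Lemmas 4 and 5 give $\mathcal E_1((1+\varepsilon)\lambda)\le\mathrm{KL}(\widetilde P\|Q)$ for all large $\lambda$. By Lemma 3,

$$\limsup_{\lambda\to\infty}\lambda^2\mathcal E_1(\lambda)\le(1+\varepsilon)^2(1+L^{-1})\,\mathcal C.$$

Let $\varepsilon\to0$ and $L\to\infty$. Since $\mathcal E_*\le\mathcal E_1$, the lower bound of Section 2 completes the proof. ∎
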